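# Spurious Local Minima in Simultaneous Sparse Principal Component Analysis: A Sharp Criterion for Mixtures of Logarithmic Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression-based sparse principal component analysis computes several components at once and leaves their rotation to the penalty. We study the local minima of the population rotation criterion when the loadings are independent Gaussian scale mixtures and the penalty is a mixture of the functions $\log(x^2+\delta)$. This class contains $|x|$, $\log\cosh x$ and $-|x|^r$ for $2<r\le4$. One scalar inequality is necessary and sufficient for the absence of spurious local minima in all dimensions and for all such loadings. For the powers it reads $r\ge3$. For Bernoulli–Gaussian loadings and at least seven equally weighted components, the $\ell_1$ penalty always has spurious minima. The logarithmic penalty has them for small $\delta$, but has none once $\delta$ is five times the variance of a nonzero loading. For identically distributed Laplace, logistic or hyperbolic secant loadings, no penalty in the class has any. The conclusions on the $\ell_1$ and logarithmic penalties carry over to the full objective when the number of components is fixed, the penalty is weak and the principal subspace is estimated consistently.

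**Keywords:** Sparse principal components, IRLS, factor rotation, spurious local minima, independent components

**JEL code:** C38, C61

## INTRODUCTION

Sparse principal component analysis (SPCA) looks for a few interpretable directions in multivariate data. The S-PCA algorithm of Zou et al. (2006) finds $K$ of them simultaneously by penalized regression. Masák (2017) replaced its $\ell_1$ penalty by $\log(x^2+\delta)$. His algorithm, IRLS-S-PCA, lowers $\delta$ from a large initial value in the hope of avoiding poor local minima. His convergence result concerns stationary points of the regression subproblem, so it does not say whether such minima exist or whether a large $\delta$ removes them.

The regression loss does not change when the components are rotated. The question therefore leads to optimization over the orthogonal group, a problem shared with factor rotation, dictionary learning and independent component analysis (ICA). For non-polynomial penalties, the existing descriptions of all local minima concern a single component.

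We make three contributions, all for loadings that are independent Gaussian scale mixtures. First, we observe in Section 1.3 that Masák's penalties generate a class containing many standard criteria. In Section 1.4 we characterize the members whose population criterion never has a spurious local minimum. The counterexamples come from finite projective planes.

Second, we show in the same section that the distribution of the loadings matters. Exact zeros create spurious minima for the $\ell_1$ penalty as soon as $K\ge7$. Identically distributed loadings of Laplace type create none, for any penalty in the class and any $K$.

Third, Section 1.5 returns to the full SPCA objective, with $K$ fixed, a weak penalty and a consistently estimated subspace. For bounded scales and large $\delta$, every local minimizer is consistent, and it stays consistent while $\delta$ is lowered. Section 2 gives examples, including one in which S-PCA fails from its usual starting point. The proofs are in the Appendix.

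## 1 METHODS

### 1.1 Notation

A matrix $\mathbf Q$ has columns $\mathbf q_k$ and entries $q_{jk}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\mathbf 1$ is a vector of ones. The group of orthogonal $K\times K$ matrices is $O(K)$. Its tangent vectors at $\mathbf Q$ are $\mathbf Y=\mathbf Q\boldsymbol\Omega$ with $\boldsymbol\Omega$ skew-symmetric. Gradients and Hessians refer to derivatives along $\varepsilon\mapsto\mathbf Qe^{\varepsilon\boldsymbol\Omega}$. The variables $\xi,\xi_1,\xi_2,\dots$ are standard normal, and $C$ is a constant that may change between lines.

### 1.2 Sparse principal components and rotation

Let $\mathbf X\in\mathbb R^{n\times p}$ be the data matrix and $\mathbf S=\mathbf X^\top\mathbf X$. For $\mathbf A,\mathbf B\in\mathbb R^{p\times K}$ with $\mathbf A^\top\mathbf A=\mathbf I$, put

$$J(\mathbf A,\mathbf B)=\operatorname{tr}\big[\mathbf B^\top(\mathbf S+\mu\mathbf I)\mathbf B-2\mathbf A^\top\mathbf S\mathbf B\big]+\kappa\mathcal P(\mathbf B),\qquad \mathcal P(\mathbf B)=\frac1p\sum_{k=1}^K\lambda_k\sum_{j=1}^p\rho(\sqrt p\,b_{jk}).\tag{1}$$

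Here $\mu\ge0$, $\kappa>0$, and the weights $\lambda_k$ are positive. Up to additive constants, $\rho(x)=|x|$ gives the S-PCA objective. The choice

$$\rho_\delta(x)=\log(x^2+\delta)$$

with $\mu=0$ gives the IRLS-S-PCA objective with regularizing parameter $\delta/p$.

The trace in (1) is invariant under $(\mathbf A,\mathbf B)\mapsto(\mathbf{AQ},\mathbf{BQ})$ for $\mathbf Q\in O(K)$. Suppose the sparse loadings are $p^{-1/2}\mathbf Z$, where the rows of $\mathbf Z$ are independent copies of a random vector $\mathbf z\in\mathbb R^K$. Then $\mathcal P(p^{-1/2}\mathbf{ZQ})$ converges to the *rotation criterion*

$$\Phi(\mathbf Q)=\sum_{k=1}^K\lambda_k\,\mathbb E\,\rho(\mathbf q_k^\top\mathbf z).\tag{2}$$

**Standing assumption.** We have $z_j=\sqrt{s_j}\,\xi_j$, where all $2K$ variables $s_j,\xi_j$ are independent. The *scales* $s_j\ge0$ are non-constant, with finite variances and a common mean $\bar s$.

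The Bernoulli–Gaussian model $\mathrm{BG}(\theta,M)$ is the case in which $s_j=M$ with probability $\theta\in(0,1)$ and $s_j=0$ otherwise.

The correct rotations are the signed permutation matrices. Any other local minimizer of $\Phi$ is called *spurious*. We call $\Phi$ *benign* if it is $C^2$, the signed permutations are critical points with positive definite Hessians, and the Hessian at every other critical point has a negative eigenvalue.

### 1.3 Mixtures of logarithmic penalties

Let $\mathcal L$ be the class of even continuous functions $\rho:\mathbb R\to\mathbb R$ for which $\eta(y)=-\rho(\sqrt y)$ satisfies

$$0<\eta''(y)=b+\int_{(0,\infty)}\frac{\nu(da)}{(y+a)^2}<\infty,\qquad y>0,\tag{3}$$

with some $b\ge0$ and some measure $\nu$. Its members include:

- $\rho_\delta$, for which $\nu$ is a point mass at $\delta$;
- $\log\cosh x=\sum_{j\ge1}\log\big(1+x^2/(\pi^2(j-\frac12)^2)\big)$;
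- the *power penalties* $|x|^r$ for $0<r<2$ and $-|x|^r$ for $2<r\le4$. Here $\nu(da)\propto a^{r/2-1}da$ if $r<4$, and $\nu=0$ if $r=4$.

Our criterion is stated through the Gaussian average

$$h(v)=-\mathbb E\,\rho(\sqrt v\,\xi),\qquad v\ge0.$$

The bound $\eta''(y)\le\eta''(1)\max(1,y^{-2})$ allows differentiation under the expectation for $v>0$, and gives

$$h''(v)=3b+\int\mathbb E\,(v+a/\xi^2)^{-2}\,\nu(da).$$

Thus $h$ is continuous on $[0,\infty)$ and $h''$ is again of the form (3). In particular, $h'$ is strictly increasing and concave, and

$$h'(v)\le C(1+v),\qquad v|h'(v)|+v^2h''(v)\le C(1+v^2).\tag{4}$$

We write $h'(0)\in[-\infty,\infty)$ for the limit at zero.

**Remark 1.** A single component causes no difficulty. The function $\mathbb E\rho(\mathbf q^\top\mathbf z)=-\mathbb Eh(\sum_js_jq_j^2)$ is strictly concave in $(q_1^2,\dots,q_K^2)$. Its local minimizers on the unit sphere are therefore signed coordinate vectors. The same argument excludes spurious minima of $\Phi$ when $K=2$. All spurious minima found below are caused by computing the components simultaneously.

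### 1.4 Local minima of the rotation criterion

**Theorem 1.** Let $\rho\in\mathcal L$, and consider the inequality

$$h'(v)-h'(0)\le2v\,h''(v),\tag{5}$$

which is understood to fail if $h'(0)=-\infty$.

(a) Let $0<M\le\infty$. If (5) holds for $0<v<M$, then $\Phi$ is benign for every $K$, all weights and all scales with $s_j\le M$.

(b) If (5) fails for some $v>0$, then there are $K$, $\theta$ and $M$ such that, under $\mathrm{BG}(\theta,M)$ and with equal weights, $\Phi$ has a spurious strict local minimizer. If $h'(0)$ is finite, they can be chosen so that all entries of this minimizer are arbitrarily small.

Hence a penalty in $\mathcal L$ is free of spurious minima in all our models if and only if (5) holds for every $v>0$.

**Corollary 2.**

(a) A power penalty with $r\in(0,2)\cup(2,4]$ is free of spurious minima in all our models if and only if $r\ge3$.

(b) No penalty in $\mathcal L$ that is bounded below has this property.

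(c) If $s_j\le M$ and $\delta\ge5M$, then the criterion of $\rho_\delta$ is benign for every $K$ and all weights.

For some distributions, condition (5) is not needed. When the scales are identically distributed, let $s=s_1/\bar s$ and

$$y(\tau)=1-\frac{\mathbb E\,se^{-\tau s}}{\mathbb E\,e^{-\tau s}}.$$

**Theorem 3.** Suppose the scales are identically distributed and

$$\tau\mapsto(1+1/\tau)\,y(\tau)\ \text{ is non-decreasing on }(0,\infty).\tag{6}$$

Then $\Phi$ is benign for every $\rho\in\mathcal L$, every $K$ and all weights. This applies in particular to Laplace, logistic and hyperbolic secant loadings.

Exact zeros change the picture. Let $\mathbf W$ be the $7\times7$ circulant matrix with first row

$$\tfrac12(-1,1,1,0,1,0,0).$$

It is orthogonal, and its zeros form the Fano plane.

**Theorem 4.** Suppose the scales are identically distributed and $\theta=\mathbb P(s_1>0)<1$. Let $K\ge7$, and let $\mathbf Q_0$ be block diagonal, with at least one block $\mathbf W$ and every other block equal to $\mathbf W$ or to the number $1$. Then $\mathbf Q_0$ is a spurious strict local minimizer in each of the following cases:

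(a) $\rho\in\mathcal L$ has $h'(0)=-\infty$, as $|x|$ does, and the weights are arbitrary;

(b) $\rho=\rho_\delta$, the weights are equal, and $\delta<(1-\theta)^4\bar s/(60\theta)$.

Consider $\mathrm{BG}(\theta,M)$ with equal weights and $K\ge7$. The logarithmic penalty has spurious minima for $\delta<(1-\theta)^4M/60$ and none for $\delta\ge5M$. Neither bound depends on $K$.

### 1.5 Consequences for S-PCA and IRLS-S-PCA

Fix $K$, the weights and the law of $\mathbf z$, with $\bar s=1$. Let $\mathbf Z$ contain the first $p$ terms of a sequence of independent copies of $\mathbf z$, and let $p\to\infty$. The matrix $\mathbf S$, its eigenvalues $d_1\ge\dots\ge d_p\ge0$, and the parameters $\mu,\kappa$ depend on $p$. We assume:

**(A1)** $d_{K+1}\le d_K/2$, and the leading $K$-dimensional eigenspace of $\mathbf S$ has an orthonormal basis $\mathbf V$ with $\|\mathbf V-p^{-1/2}\mathbf Z\|\to0$.

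**(A2)** $\mu=o(d_K)$ and $\kappa=o(\mu+d_p)$.

The columns of $\mathbf V$ need not be eigenvectors, so ordinary PCA need not recover them. If $p>n$, then (A2) requires $\mu>0$.

An *$\mathbf A$-step* minimizes $J$ over $\mathbf A$, and a *$\mathbf B$-step* minimizes it over $\mathbf B$. A *reweighted ridge step* minimizes over $\mathbf B$ after each $\rho_\delta(x)$ has been replaced by $x^2/(x_{\rm old}^2+\delta)$.

**Theorem 5.** For almost every sequence of rows, (A1) and (A2) imply the following.

(a) Let $s_j\le M$, $\rho=\rho_\delta$ and $\delta\ge5M$. Uniformly over all local minimizers of $J$, we have $\mathbf B=\mathbf V\boldsymbol\Pi+o(1)$ for some signed permutation $\boldsymbol\Pi$.

(b) Start from a local minimizer in (a), and fix $\delta_1,\dots,\delta_m>0$. For each $\delta_l$ in turn, perform any number of $\mathbf A$-steps and reweighted ridge steps. Uniformly over all iterates, $\mathbf B=\mathbf V\boldsymbol\Pi+o(1)$.

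(c) Let $\rho\in\mathcal L$ be Lipschitz, and let $\mathbf Q_0$ be a strict local minimizer of $\Phi$. Then $J$ has local minimizers with $\mathbf B=\mathbf{VQ}_0+o(1)$. Moreover, suppose $\mathbf B$-steps and $\mathbf A$-steps alternate, starting from $\mathbf A=\mathbf{VQ}_p$ with $\mathbf Q_p\to\mathbf Q_0$ in $O(K)$. Then $\mathbf B=\mathbf{VQ}_0+o(1)$ uniformly over all iterates.

### 1.6 Connections to previous work

Entrywise rotation criteria were studied by Jennrich (2004), whose recovery results concern global optima. So does the varimax theory of Rohe and Zeng (2023). Hu et al. (2014) and Chen and Rohe (2020) built SPCA methods on rotation.

Much is known about a single component. Delfosse and Loubaton (1995) treated kurtosis, and Remark 1 is in essence the convexity argument of Palmer et al. (2010). Sun et al. (2017) and Bai et al. (2019) obtained global guarantees on the sphere for $\log\cosh$ and $\ell_1$ under the Bernoulli–Gaussian model.

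On the whole orthogonal group, Zhai et al. (2020) analyzed fourth powers, and Shen et al. (2020) proposed other powers, favoring the third. Corollary 2(a) shows that three is the smallest exponent for which a general guarantee is possible. The polynomial case $r=4$ is only an endpoint of our class, and we claim no novelty for it. Li et al. (2021) applied $\ell_1$ minimization on the orthogonal group to dictionary learning, and Theorem 4 shows that its population objective has spurious minima. Wang et al. (2020) proved a uniqueness result for sharp $\ell_1$ minima, but without the orthogonality constraint. We know of no earlier description of all local minima on $O(K)$, for general $K$, under a non-polynomial penalty in $\mathcal L$.

The class $\mathcal L$ is a variant of the Thorin–Bernstein class (Schilling et al., 2012). The matrix $2\mathbf W$ is a classical weighing matrix. Orthogonal matrices built from projective planes appear in Banica et al. (2012), in a study of local *maxima* of the $\ell_1$ norm.

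## 2 EXAMPLES

### 2.1 A sparse factor model

Let the observations be independent copies of $\mathbf{ZTf}+\boldsymbol\epsilon$. Here $\mathbf f$ and $\boldsymbol\epsilon$ are independent standard normal vectors, $\mathbf T$ is fixed and invertible, and $\mathbf Z$ follows $\mathrm{BG}(\theta,1/\theta)$. The noise matrix has operator norm $O_{\mathbb P}(\sqrt n+\sqrt p)$. Hence

$$\mathbf S/(np)-\mathbf{ZTT}^\top\mathbf Z^\top/p\to0$$

in operator norm, in probability, whenever $n,p\to\infty$. Thus (A1) holds in probability, and under (A2) so do the conclusions of Theorem 5.

Now take $K=7$ and $\mathbf T=\mathbf{WD}$, with $\mathbf D$ diagonal and its entries positive and strictly decreasing. Up to signs, the ordinary loadings are $\mathbf{VW}+o(1)$. By Theorems 4(a) and 5(c), S-PCA started from them never leaves. Each of its components remains a mixture of four sparse ones. For the same data, every local minimizer of the logarithmic objective with $\delta\ge5/\theta$ recovers the sparse basis.

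In Masák's normalization, this bound on the regularizing parameter is $5/(\theta p)$, that is, five divided by the expected cardinality of a component.

### 2.2 Independent component analysis

Suppose we observe an unknown orthogonal transformation of independent, identically distributed sources. After a fixed rotation, the expected negative log-likelihood of an orthogonal unmixing matrix is (2), with $\rho$ the negative log-density.

Up to scaling and constants, $\rho$ is $|x|$ for Laplace sources and $\log\cosh x$ for logistic and hyperbolic secant sources. By Theorem 3, these three population likelihoods have no spurious local maxima in any dimension. The conclusion also holds if the penalty is misspecified within $\mathcal L$. For instance, it covers the $\log\cosh$ contrast of Hyvärinen (1999) applied to Laplace sources.

## DISCUSSION AND CONCLUSION

In our model, the large initial $\delta$ of IRLS-S-PCA has a precise role. The $\ell_1$ penalty, and the logarithmic penalty with small $\delta$, reward every zero of the rotation matrix. They can therefore be held by an incorrect rotation whose pattern of zeros is rigid. Smoothing at the scale of the nonzero loadings removes all such minima, however many components there are.

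The results have limits. Theorems 1, 3 and 4 concern the population criterion and use both independence and the scale mixture form. Theorem 5 keeps $K$ fixed and assumes that the subspace is already estimated consistently. It does not analyze how the first stage escapes saddle points. It also lowers $\delta$ across the outer iterations, whereas Masák does so within each regression and adds a thresholding heuristic. The best constants in the bounds on $\delta$ remain open, as does the existence of spurious minima for $3\le K\le6$.

## APPENDIX

Write $t_{jk}=q_{jk}^2$ and $v_k=\sum_jt_{jk}s_j$. We study local maxima of

$$\Psi=-\Phi=\sum_k\lambda_k\,\mathbb Eh(v_k).$$

Whenever (6) is assumed, we rescale $\rho$ so that $\bar s=1$. Since $y\le1$, condition (6) gives

$$\tau y'(\tau)\ge\frac{y(\tau)}{1+\tau},\qquad 1-y(\tau)\ge\frac1{1+\tau},\qquad \mathbb Ee^{-\tau s}\le\frac1{1+\tau}.\tag{7}$$

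The third inequality follows by integrating the second.

### A.1 Two lemmas on derivatives

**Lemma 6.** Suppose $h'(0)$ is finite or the assumptions of Theorem 3 hold. Then $\Psi$ is $C^2$. Put $\gamma_{jk}=\lambda_k\operatorname{Cov}(s_j,h'(v_k))$. This number is zero if $t_{jk}=0$ and positive otherwise. Along any smooth curve in $O(K)$,

$$\dot\Psi=\sum_{j,k}\gamma_{jk}\dot t_{jk},\qquad \ddot\Psi=\sum_k\lambda_k\mathbb E\big[h''(v_k)\dot v_k^2\big]+\sum_{j,k}\gamma_{jk}\ddot t_{jk},\tag{8}$$

where terms containing $h''$ are zero when $v_k=0$. Signed permutations are critical points of $\Psi$ with negative definite Hessians.

*Proof.* Let $s_*=\max_js_j$ and $v=\sum_js_jq_j^2$. The Hessian of $\mathbf q\mapsto h(v)$ is

$$2h'(v)\operatorname{diag}(s_j)+4h''(v)\,[s_jq_js_lq_l]_{j,l}.$$

Its norm is at most $Cs_*(|h'(v)|+vh''(v))$, and concavity of $h'$ gives $vh''(v)\le2(h'(v)-h'(v/2))$. If $h'(0)$ is finite, then $vh''(v)\to0$ at zero. The function is then $C^2$ also where $v=0$, with the integrable local bound $C(1+s_*^2)$.

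Under (6), the scales are positive almost surely by (7). Near a given unit vector we have $v\ge s_i/(2K)$ for some fixed $i$. By (4) and independence, it suffices to show that $\mathbb E|h'(cs)|<\infty$ for $c>0$. Let $\nu$ represent $h''$ as in (3). For $v\le1$,

$$|h'(v)|\le C+\int_{(0,1)}(v+a)^{-1}\nu(da).$$

For $a<1$, (7) gives

$$\mathbb E(cs+a)^{-1}\le\int_0^\infty e^{-a\tau}(1+c\tau)^{-1}d\tau\le C\log(2/a).$$

Finally, $\int_{(0,1)}\log(2/a)\,\nu(da)\le C\int_0^1vh''(v)\,dv$, which is finite because $h(0)$ is finite.

The chain rule now gives (8). Expectations may be replaced by covariances because the scales have a common mean and $\sum_jt_{jk}=1$. The sign of $\gamma_{jk}$ follows from independence and the strict increase of $h'$. At a signed permutation all $\dot t_{jk}$ vanish. In direction $\mathbf Y$ we get $\ddot\Psi=-2\sum_k(\max_j\gamma_{jk})\|\mathbf y_k\|^2$. ∎

Now let $\mathbf Q$ not be a signed permutation. Among the entries with $0<t_{jl}<1$, choose one, $(i,k)$, for which $\gamma_{jl}$ is largest. Row $i$ and column $k$ contain no entry $\pm1$, so $\gamma_{ik}$ is largest in both. Put

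$$t=t_{ik},\qquad u=\frac1{1-t}\sum_{j\ne i}t_{jk}s_j,\qquad v=v_k=ts_i+(1-t)u,$$

$$g_j=\operatorname{Cov}(s_j,h'(v)),\qquad g_u=\operatorname{Cov}(u,h'(v)).$$

The variable $u$ is non-constant, independent of $s_i$, and has mean $\bar s$. Also $0<g_u\le g_i$.

**Lemma 7.** In the setting of Lemma 6, suppose that

$$2t\,\mathbb E\big[h''(v)(s_i-u)^2\big]>g_u.\tag{9}$$

If $\mathbf Q$ is critical, then the Hessian of $\Psi$ at $\mathbf Q$ has a positive eigenvalue.

*Proof.* We turn $\mathbf q_k$ towards the $i$-th axis. Let $\mathbf Q(\varepsilon)=e^{\varepsilon\boldsymbol\Omega}\mathbf Q$ with $\boldsymbol\Omega=\mathbf e_i\mathbf q_k^\top-\mathbf q_k\mathbf e_i^\top$. Write $c=q_{ik}$ and $\mathbf r=\mathbf Q^\top\mathbf e_i$. At $\varepsilon=0$,

$$\dot{\mathbf Q}=\mathbf e_i\mathbf e_k^\top-\mathbf q_k\mathbf r^\top,\qquad \ddot{\mathbf Q}=(c\mathbf e_i-\mathbf q_k)\mathbf e_k^\top-(\mathbf e_i-c\mathbf q_k)\mathbf r^\top.$$

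For $j\ne i$ and $l\ne k$, this gives

$$\begin{aligned}\ddot t_{ik}+c\dot t_{ik}&=2(1-t)^2,&\ddot t_{il}+c\dot t_{il}&=-2(1-t)t_{il},\\ \ddot t_{jk}+c\dot t_{jk}&=-2(1-t)t_{jk},&\ddot t_{jl}+c\dot t_{jl}&=2t_{jk}t_{il}.\end{aligned}$$

Substitution into (8) yields the identity

$$\ddot\Psi+c\dot\Psi=\sum_l\lambda_l\mathbb E\big[h''(v_l)\dot v_l^2\big]+2\sum_{j\ne i}\sum_{l\ne k}t_{jk}t_{il}\,(\gamma_{ik}-\gamma_{il}+\gamma_{jl}-\gamma_{jk}).$$

In the first sum keep only $l=k$, for which $\dot v_k=2c(1-t)(s_i-u)$. In the second use $\gamma_{ik}\ge\gamma_{il}$ and $\gamma_{jl}\ge0$. Then

$$\ddot\Psi+c\dot\Psi\ge2\lambda_k(1-t)^2\Big(2t\,\mathbb E\big[h''(v)(s_i-u)^2\big]-g_u\Big)>0.$$

At a critical point $\dot\Psi=0$, so $\ddot\Psi>0$. ∎

Theorems 1(a) and 3 are thus reduced to (9).

### A.2 Proof of Theorem 1(a)

Let $\phi=h'-h'(0)$. It is a non-negative mixture of the function $x$ and the functions $\phi_a(x)=x/(a(x+a))$. Direct calculation gives

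$$2x\phi_a'-\phi_a=\frac{x(a-x)}{a(x+a)^2},\qquad (x\phi_a')'-\frac{2x\phi_a'-\phi_a}{2x}=\frac{(a-x)^2}{2a(x+a)^3}\ge0.\tag{10}$$

For the function $x$, the second expression equals $1/2$. Hence (5) implies that $x\phi'(x)$ is non-decreasing on $(0,M)$. It is analytic, positive and tends to zero at the origin, so it is strictly increasing there.

By concavity and (5), for $v>0$ and $u\ne v$,

$$\frac{\phi(v)-\phi(u)}{v-u}\le\frac{\phi(v)}v\le2\phi'(v).$$

Since $v-u=t(s_i-u)$, it follows that

$$2t\,\mathbb E\big[\phi'(v)(s_i-u)^2\big]\ge\mathbb E\big[(s_i-u)(\phi(v)-\phi(u))\big]=g_i-g_u+\operatorname{Cov}(u,\phi(u)).\tag{11}$$

Put $\chi(x)=\phi(x)-\mathbb E\phi(ts_i+(1-t)x)$. As $\phi'$ is non-increasing and $x\phi'(x)$ is strictly increasing,

$$\chi'(x)\ge\phi'(x)-(1-t)\phi'((1-t)x)>0,\qquad0<x<M.$$

Therefore $\operatorname{Cov}(u,\phi(u))-g_u=\operatorname{Cov}(u,\chi(u))>0$. The right side of (11) thus exceeds $g_i\ge g_u$, which proves (9). ∎

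### A.3 Proof of Theorem 3

Abbreviate $t_j=t_{jk}$. Let $v'$ be obtained from $v$ by replacing $s_j$ with an independent copy $s_j'$. Then

$$g_j=\tfrac12\,\mathbb E\Big[(s_j-s_j')\int_{v'}^vh''\Big].$$

By Tonelli's theorem, the $g_j$ and the left side of (9) can therefore be computed separately for each kernel in the representation of $h''$.

For the constant kernel $1$, we have $g_j=t_j\operatorname{Var}s$. For the kernel $(v+a)^{-2}$, let $L(\tau)=\mathbb Ee^{-\tau(v+a)}$. Under the probability measure tilted by $e^{-\tau v}$, the $s_j$ are independent, with means $1-y(t_j\tau)$ and variances $y'(t_j\tau)>0$. Thus

$$g_j=\int_0^\infty L(\tau)\,y(t_j\tau)\,d\tau.$$

For both kinds of kernel, and hence for $h''$ itself, $t_j>t_l$ implies $g_j>g_l$. The maximality of $g_i$ gives $t_j\le t$ for all $j$.

We now prove, kernel by kernel, that

$$2t\,\mathbb E\big[h''(v)(s_i-u)^2\big]\ge\frac2{1+t}\big((1-t)g_i+t\,g_u\big).\tag{12}$$

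For the constant kernel, the left side is $2g_i+2tg_u/(1-t)$, so (12) holds. For $(v+a)^{-2}$, put

$$D_j=\int_0^\infty\tau L(\tau)\,t_jy'(t_j\tau)\,d\tau.$$

Write $(v+a)^{-2}=\int_0^\infty\tau e^{-\tau(v+a)}d\tau$, and bound the tilted second moment of $s_i-u$ below by its variance. This gives

$$\mathbb E\frac{(s_i-u)^2}{(v+a)^2}\ge\frac{D_i}t+\frac1{(1-t)^2}\sum_{j\ne i}t_jD_j.\tag{13}$$

We bound $D_j$ in two ways. The first inequality in (7) gives

$$D_j\ge\int_0^\infty L(\tau)\,y(t_j\tau)\,\frac1{1+t\tau}\,d\tau.$$

The second gives $-L'/L=a+\sum_lt_l(1-y(t_l\tau))\ge1/(1+t\tau)$. Integration by parts has no boundary terms because $a>0$, and yields

$$D_j=\int_0^\infty(-\tau L'-L)\,y(t_j\tau)\,d\tau\ge\int_0^\infty L(\tau)\,y(t_j\tau)\Big(\frac\tau{1+t\tau}-1\Big)d\tau.$$

Adding $t$ times the second bound to the first gives $(1+t)D_j\ge(1-t)g_j$. Together with (13), this proves (12). For the full function $h''$, the right side of (12) is at least $2g_u/(1+t)>g_u$, so (9) holds.

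It remains to check the examples. Up to scaling, the Laplace, logistic and hyperbolic secant laws have characteristic functions

$$(1+\omega^2)^{-1},\qquad\prod_{j\ge1}(1+\omega^2/j^2)^{-1},\qquad\prod_{j\ge1}\big(1+\omega^2/(j-\tfrac12)^2\big)^{-1}.$$

Each is a Gaussian scale mixture in which $s$ is a sum of independent exponential variables with means $a_j$, where $\sum_ja_j=1$. Then

$$(1+1/\tau)\,y(\tau)=\sum_ja_j^2\,\frac{1+\tau}{1+a_j\tau},$$

which is non-decreasing because $a_j\le1$. ∎

### A.4 Two rigid matrices

Let $m$ be prime, and let $\mathbf N$ be the incidence matrix of the projective plane of order $m$. Its size is $m^2+m+1$, its row and column sums are $m+1$, and $\mathbf N^\top\mathbf N=m\mathbf I+\mathbf{11}^\top$. Put

$$\mathbf Q_m=m^{-1/2}(\mathbf N-c_m\mathbf{11}^\top),\qquad c_m=(m+1+\sqrt m)^{-1}.$$

This matrix fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ isometrically to itself, so it is orthogonal. For a set $F$ of positions, $\mathbf Y_F$ denotes $\mathbf Y$ with all entries outside $F$ set to zero.

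**Lemma 8.**

(a) Let $F$ be the support of $\mathbf N$. Every tangent vector at $\mathbf Q_m$ satisfies $\|\mathbf Y_F\|^2\le\frac12(1+\frac1m)\|\mathbf Y\|^2$.

(b) Let $F$ be the support of $\mathbf Q_0$ in Theorem 4. Every tangent vector at $\mathbf Q_0$ satisfies $\|\mathbf Y_F\|^2\le\frac78\|\mathbf Y\|^2$.

*Proof.* The projection of $\mathbf U$ onto the tangent space at $\mathbf Q$ is $\frac12(\mathbf U-\mathbf{QU}^\top\mathbf Q)$. Its squared norm is $\frac12(\|\mathbf U\|^2-R(\mathbf U))$, where

$$R(\mathbf U)=\sum_{i,j,k,l}u_{ik}\,q_{il}\,u_{jl}\,q_{jk}.$$

A product of two orthogonal projections has the same operator norm in either order. For $\mathbf U$ supported on $F$, it therefore suffices to prove $R(\mathbf U)\ge-\|\mathbf U\|^2/m$ in (a) and $R(\mathbf U)\ge-\frac34\|\mathbf U\|^2$ in (b).

(a) Let $\mathbf f=\mathbf{U1}$ and $\mathbf g=\mathbf U^\top\mathbf 1$. Two points lie on only one line. So if $(i,k),(i,l),(j,l),(j,k)$ all belong to $F$, then $i=j$ or $k=l$. Consequently,

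$$mR(\mathbf U)=\|\mathbf f\|^2+\|\mathbf g\|^2-\|\mathbf U\|^2-2c_m\mathbf f^\top\mathbf{Ng}+c_m^2(\mathbf 1^\top\mathbf{U1})^2.$$

The operator norm of $c_m\mathbf N$ is $c_m(m+1)<1$, so $mR(\mathbf U)\ge-\|\mathbf U\|^2$.

(b) The form $R$ splits over the blocks and is non-negative on blocks of size one. For a block $\mathbf W$, write $u_{ik}=x_{ik}w_{ik}$, with $\mathbf x\in\mathbb R^{28}$ indexed by the support. Then $\|\mathbf U\|^2=\|\mathbf x\|^2/4$.

The supports of two rows meet in exactly two columns. By orthogonality, the four entries of each such rectangle have product $-1/16$. Hence

$$16R(\mathbf U)=\sum_i\Big(\sum_kx_{ik}\Big)^2+\sum_k\Big(\sum_ix_{ik}\Big)^2-\|\mathbf x\|^2-\mathbf x^\top\boldsymbol\Gamma\mathbf x,$$

where $\boldsymbol\Gamma$ is the adjacency matrix of the graph joining opposite corners of rectangles.

Label the position $(i,i+a)$ by $(i;a)$, with $i\in\mathbb Z_7$ and $a\in\{0,1,2,4\}$. The edges are

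$$(i;a)\sim(i\pm a;a)\quad(a=1,2,4),\qquad(i;0)\sim(i-4;1),\ (i-1;2),\ (i-2;4).$$

After shifting labels, this is the standard presentation of the Coxeter graph. Its eigenvalues are $3$, which is simple, and $2$, $-1$, $-1\pm\sqrt2$ (Brouwer et al., 1989, Section 12.3). Thus $\mathbf x^\top\boldsymbol\Gamma\mathbf x\le2\|\mathbf x\|^2+(\mathbf 1^\top\mathbf x)^2/28$. The sum of squared row sums is at least $(\mathbf 1^\top\mathbf x)^2/7$. Therefore $16R(\mathbf U)\ge-3\|\mathbf x\|^2$, as required. ∎

### A.5 Proof of Theorem 4

Let $T$ be the support of a column $\mathbf q^0$ of $\mathbf Q_0$. Then $|T|\in\{1,4\}$, and the squared entries on $T$ are equal.

(a) For a unit vector $\mathbf q$ near $\mathbf q^0$, put $v=\sum_jq_j^2s_j$ and $v_T=\sum_{j\in T}q_j^2s_j$. By (4), $\mathbb Eh(v_T)$ is a $C^2$ function of $(q_j^2)_{j\in T}$ near $\mathbf q^0$. By symmetry its gradient there is proportional to $\mathbf 1$. Since $1-\sum_{j\in T}q_j^2\le\|\mathbf q-\mathbf q^0\|^2$, it differs from its value at $\mathbf q^0$ by at most $C\|\mathbf q-\mathbf q^0\|^2$.

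Convexity of $h$ gives

$$\mathbb Eh(v)-\mathbb Eh(v_T)\le\sum_{j\notin T}q_j^2\,\mathbb E[s_jh'(v)],$$

with the convention $0\cdot\infty=0$. Each integrand is bounded above by $C(1+s_*^2)$. As $\mathbf q\to\mathbf q^0$, it tends to $-\infty$ on the event that $s_j>0$ and all scales in $T$ vanish. This event has positive probability, so $\mathbb E[s_jh'(v)]\to-\infty$ by Fatou's lemma.

Summing over columns, for every $\Lambda>0$ there is a neighborhood of $\mathbf Q_0$ in which

$$\Psi(\mathbf Q)-\Psi(\mathbf Q_0)\le C\|\mathbf Q-\mathbf Q_0\|^2-\Lambda\|\mathbf Q_{F^c}\|^2,$$

with $C$ independent of $\Lambda$. By Lemma 8(b), $\|\mathbf Q_{F^c}\|^2\ge\|\mathbf Q-\mathbf Q_0\|^2/9$ near $\mathbf Q_0$. It remains to take $\Lambda>9C$.

(b) Take $\lambda_k=1$. For $\rho_\delta$ we have

$$h'<0,\qquad h'(0)=-1/\delta,\qquad|vh'(v)|\le1,\qquad v^2h''(v)\le1.$$

In each column, $\gamma_{jk}$ is constant on $T$, and $\dot t_{jk}=0$ off $T$. Hence $\mathbf Q_0$ is critical by (8).

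We have $\mathbb P(v_k>0)\le4\theta$ and $\mathbb P(v_k=0)\ge(1-\theta)^4$. For $j\in T$, symmetry gives

$$\gamma_{jk}=\mathbb E[v_kh'(v_k)]-\bar s\,\mathbb Eh'(v_k)\ge-4\theta+\bar s(1-\theta)^4/\delta.$$

In direction $\mathbf Y$, we have $\sum_{j\in T}\ddot t_{jk}=-2\sum_{j\notin T}y_{jk}^2$. The Cauchy–Schwarz inequality gives $\dot v_k^2\le4v_k\sum_{j\in T}s_jy_{jk}^2$. By symmetry again, $\mathbb E[s_j/v_k;\,v_k>0]=\mathbb P(v_k>0)$ for $j\in T$. Substituting into (8),

$$\ddot\Psi\le16\theta\|\mathbf Y_F\|^2-2\big(\bar s(1-\theta)^4/\delta-4\theta\big)\|\mathbf Y_{F^c}\|^2.$$

Lemma 8(b) says that $\|\mathbf Y_F\|^2\le7\|\mathbf Y_{F^c}\|^2$. The Hessian is therefore negative definite when $\bar s(1-\theta)^4/\delta>60\theta$. ∎

### A.6 Proofs of Theorem 1(b) and Corollary 2

If $h'(0)=-\infty$, apply Theorem 4(a). Otherwise, subtract an affine function from $h$ so that $h(0)=h'(0)=0$. This changes $\Psi$ by a constant. Choose $v_0$ at which (5) fails, so that

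$$H=1+2v_0h''(v_0)/h'(v_0)<2.$$

The entries of $\mathbf Q_m$ are $\alpha=(1-c_m)/\sqrt m$ on $F$ and $-\beta=-c_m/\sqrt m$ elsewhere. Put

$$M=v_0/\alpha^2,\qquad\Psi_0(\mathbf Q)=\sum_{j,k}h(Mq_{jk}^2),\qquad e_m=h'(M\beta^2)/h'(v_0).$$

Then $0<e_m<1$, and $e_m\to0$ as $m\to\infty$. In what follows, all derivatives of $\Psi_0$ are divided by $2Mh'(v_0)$.

The Euclidean gradient $\mathbf G$ at $\mathbf Q_m$ has entries $\alpha$ on $F$ and $-e_m\beta$ elsewhere. With $\zeta=1-c_m+e_mc_m\ge e_m$, this means

$$\mathbf G=\zeta\mathbf Q_m+(\zeta-e_m)\beta\,\mathbf{11}^\top,\qquad\mathbf Q_m^\top\mathbf G=\zeta\mathbf I+(\zeta-e_m)\beta\,\mathbf{11}^\top\succeq(1-c_m)\mathbf I.$$

The last matrix is symmetric, so $\mathbf Q_m$ is critical.

The Euclidean Hessian is diagonal. Its entries equal $H$ on $F$. Elsewhere they are at most $3e_m$, because $vh''(v)\le h'(v)$. By Lemma 8(a), the Hessian on $O(K)$ in direction $\mathbf Y$ is at most

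$$H\|\mathbf Y_F\|^2+3e_m\|\mathbf Y\|^2-\operatorname{tr}(\mathbf Q_m^\top\mathbf G\,\mathbf Y^\top\mathbf Y)\le\Big[\frac H2\Big(1+\frac1m\Big)+3e_m+c_m-1\Big]\|\mathbf Y\|^2.$$

The bracket is negative for all large primes $m$. Fix such an $m$.

Under $\mathrm{BG}(\theta,M)$ with unit weights, $\Psi$ is a polynomial in $\theta$ with $C^2$ coefficients, and $\Psi/\theta\to\Psi_0$ in $C^2$ as $\theta\to0$. By the implicit function theorem, for small $\theta$ the function $\Psi$ has a nondegenerate local maximum near $\mathbf Q_m$. Its entries are smaller than $m^{-1/2}$ in absolute value. This proves Theorem 1(b). ∎

For Corollary 2(a), note that $h'(0)=-\infty$ if $r<2$. If $r>2$, then $h'(0)=0$ and $2vh''/h'=r-2$.

For (b), suppose (5) holds everywhere. Then $(h'(v)-h'(0))/\sqrt v$ is positive and non-decreasing. Hence $h\to\infty$, which contradicts $h\le-\inf\rho$.

For (c), apply the first identity in (10) with $a=\delta/\xi^2$. With $U\sim\chi_5^2$, it gives

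$$2vh''(v)-h'(v)+h'(0)=\frac v\delta\,\mathbb E\frac{\xi^4(\delta-v\xi^2)}{(\delta+v\xi^2)^2}=\frac{3v}\delta\,\mathbb E\frac{\delta-vU}{(\delta+vU)^2}.$$

Both $\delta-vU$ and $(\delta+vU)^{-2}$ decrease in $U$, so their covariance is non-negative. The last expectation is therefore at least $(\delta-5v)\,\mathbb E(\delta+vU)^{-2}$. This is non-negative for $v\le M$. ∎

### A.7 Proof of Theorem 5

Put

$$\mathbf C=(\mathbf S+\mu\mathbf I)^{-1}\mathbf S,\qquad\mathbf H=\mathbf{SC},\qquad\mathbf E=\mathbf B-\mathbf{CA},\qquad\Delta=\|(\mathbf I-\mathbf{VV}^\top)\mathbf A\|.$$

The matrix $\mathbf C$ is a contraction with $\mathbf{CV}=\mathbf V+o(1)$. For large $p$, the gap after the $K$-th eigenvalue of $\mathbf H$ is at least $d_K/4$. Completing the square gives $J=\text{const}+\mathcal E+\kappa\mathcal P$, where

$$\mathcal E=\operatorname{tr}\mathbf H(\mathbf{VV}^\top-\mathbf{AA}^\top)+\operatorname{tr}\mathbf E^\top(\mathbf S+\mu\mathbf I)\mathbf E\ \ge\ \frac{d_K}4\Delta^2+(\mu+d_p)\|\mathbf E\|^2.\tag{14}$$

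Note that (A2) implies $\kappa=o(d_K)$. We use two facts.

*Fact 1.* If $\mathcal E=O(\kappa)$, then (14) gives $\mathbf E\to0$ and $\Delta\to0$. Hence $\mathbf B=\mathbf{VQ}_p+o(1)$ for some $\mathbf Q_p\in O(K)$.

*Fact 2.* Almost surely, the empirical law of the rows of $\mathbf Z$ converges weakly and in second moment, hence in quadratic Wasserstein distance. If $\mathbf B=\mathbf{VQ}+o(1)$, then by (A1) the empirical law of the rows of $\sqrt p\,\mathbf B$ converges in that distance to the law of $\mathbf Q^\top\mathbf z$. Row averages of continuous functions of at most quadratic growth therefore converge.

The uniform statements below follow by applying the arguments to arbitrary sequences of minimizers or iterates.

*Part (a).* The gradient of $\mathcal P$ and the operator norm of its Hessian are bounded independently of $p$. At a local minimizer, $2(\mathbf S+\mu\mathbf I)\mathbf E=-\kappa\nabla\mathcal P$. The second trace in (14) is thus $O(\kappa^2/(\mu+d_p))=o(\kappa)$.

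Now keep $\mathbf E$ fixed. Rotate a unit vector $\mathbf x$ in the column space of $\mathbf A$ towards a unit vector $\mathbf w$ orthogonal to that space. The first- and second-order conditions give

$$|\mathbf w^\top\mathbf{Hx}|\le C\kappa,\qquad\mathbf w^\top\mathbf{Hw}\le\mathbf x^\top\mathbf{Hx}+C\kappa.$$

Write $\mathbf H$ in blocks with respect to this column space and its complement. Delete the off-diagonal blocks and subtract $C\kappa\mathbf I$ from the second diagonal block. The resulting matrix $\mathbf H'$ is within $O(\kappa)$ of $\mathbf H$ in operator norm, and $\mathbf A$ spans a leading invariant subspace of it. The first trace in (14) is therefore at most

$$\operatorname{tr}(\mathbf H-\mathbf H')(\mathbf{VV}^\top-\mathbf{AA}^\top)\le C\kappa\Delta.$$

It is also at least $d_K\Delta^2/4$, so it is $O(\kappa^2/d_K)$. Thus $\mathcal E=o(\kappa)$.

By Fact 1, every subsequence has a further subsequence along which $\mathbf B=\mathbf{VQ}+o(1)$ for a fixed $\mathbf Q$. By rotation invariance, $\varepsilon\mapsto\mathcal P(\mathbf Be^{\varepsilon\boldsymbol\Omega})$ has a local minimum at zero for each skew-symmetric $\boldsymbol\Omega$. By Fact 2, its first two derivatives at zero converge to those of $\Phi(\mathbf Qe^{\varepsilon\boldsymbol\Omega})$. So $\mathbf Q$ is critical for $\Phi$, with a positive semidefinite Hessian. Corollary 2(c) shows that it is a signed permutation.

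*A barrier.* Let $\rho$ be Lipschitz, so that $\mathcal P$ is Lipschitz uniformly in $p$. Let $\mathbf Q_0$ be a strict local minimizer of $\Phi$. Choose $r>0$ with $\Phi(\mathbf Q)>\Phi(\mathbf Q_0)$ for $0<\|\mathbf Q-\mathbf Q_0\|\le2r$. We claim that

$$\|\mathbf B-\mathbf{VQ}_0\|\le2r\quad\text{and}\quad\mathcal E/\kappa+\mathcal P(\mathbf B)\le\Phi(\mathbf Q_0)+o(1)\tag{15}$$

together imply

$$\mathbf B=\mathbf{VQ}_0+o(1)\quad\text{and}\quad\mathcal E=o(\kappa).\tag{16}$$

Indeed, $\mathcal P$ is bounded on the ball, so $\mathcal E=O(\kappa)$. By Facts 1 and 2, every limit point $\mathbf Q$ of $\mathbf Q_p$ satisfies $\|\mathbf Q-\mathbf Q_0\|\le2r$ and $\Phi(\mathbf Q)\le\Phi(\mathbf Q_0)$. Thus $\mathbf Q=\mathbf Q_0$. Then $\mathcal P(\mathbf B)\to\Phi(\mathbf Q_0)$, and (16) follows.

*Iterates do not cross the barrier.* None of the three kinds of step increases $J$. For the ridge step, this follows from concavity of the logarithm. An $\mathbf A$-step leaves $\mathbf B$ unchanged. The other two steps produce $\mathbf B=\mathbf{CA}+o(1)$ uniformly, by (A2):

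- For a $\mathbf B$-step, comparison with $\mathbf{CA}$ gives $(\mu+d_p)\|\mathbf E\|^2\le C\kappa\|\mathbf E\|$.
- For a ridge step, the normal equations give $(\mu+d_p)\|\mathbf E\|\le C\kappa\|\mathbf B\|\le C\kappa(\sqrt K+\|\mathbf E\|)$.

Consider a run whose initial point satisfies (16). All its iterates satisfy the second condition in (15). While $\|\mathbf B-\mathbf{VQ}_0\|\le r$, Fact 1 gives $\mathbf B=\mathbf{CA}+o(1)$, so the next step changes $\mathbf B$ by $o(1)$. The first iterate outside this ball would therefore satisfy (15) but not (16). Hence, for large $p$, no iterate leaves the ball, and (16) holds uniformly along the run.

*Part (b).* By (a), the starting point satisfies (16) with $\mathbf Q_0=\boldsymbol\Pi$, one of finitely many matrices. By Lemma 6, $\boldsymbol\Pi$ is a strict local minimizer of $\Phi$ for each $\rho_{\delta_l}$. Apply the preceding paragraph to $\delta_1,\dots,\delta_m$ in turn.

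*Part (c).* Minimize $J$ over the compact set on which $\|\mathbf B-\mathbf{VQ}_0\|\le r$. Comparison with $(\mathbf{VQ}_0,\mathbf{CVQ}_0)$, where $\mathcal E=0$, shows that the minimizer satisfies (15). By (16), it is interior for large $p$, and so it is a local minimizer of $J$. Finally, the alternating run may be regarded as starting from $(\mathbf{VQ}_p,\mathbf{CVQ}_p)$. This point satisfies (16), and therefore so do all iterates. ∎
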